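# Near-Coincident Classes Set the Scaling Laws of In-Context Learning with Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Yang (2025) showed that a transformer can use chain-of-thought (CoT) steps to run gradient EM on a prompt with $N$ labeled and $M$ unlabeled examples from $C$ Gaussian classes in $\mathbb R^d$. Their error bounds concern a single task, whereas their transformer is trained and tested on tasks with independent Gaussian class means. We determine the optimal prediction and estimation errors on this task distribution, up to constant factors, for every fixed $C,d$ and all $N,M$. No amount of unlabeled data brings the excess risk below order $N^{-(d+1)/2}$, and the approach to this floor changes form at $d=3$.

We also determine the risk of the CoT iteration itself, with no separation assumption. If its step sizes sum to $S$, it pays an additional $N^{-1}S^{-(d-1)/2}$ until it reaches the optimal rate. With a fixed schedule $\alpha/(T'+t)$, polynomially many CoT steps therefore gain at most a polylogarithmic factor over ignoring the unlabeled data. With step sizes of constant order and a suitable stopping time, the same iteration is rate-optimal among all learners.

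## 1 Introduction

In-context learning (ICL) asks one fixed model to solve many tasks from examples placed in its prompt. Liu and Yang (2025) proposed *augmented ICL*, in which most of these examples carry no label. For Gaussian classes they constructed a transformer that initializes the class means from the labeled examples and refines them by gradient EM. They bound its squared estimation error by $O(1/(N+M^{1/4}))$ and its excess risk by the square root of that quantity.

The constants in these bounds, and the step-size parameters, depend on the task through the curvature of its likelihood. This curvature vanishes when two class means meet. In their training analysis and experiments the means are independent Gaussians, so a single transformer faces tasks with arbitrarily close classes. This leads to the following question.

> *On the task distribution used for training, how much can unlabeled examples help, and how many CoT steps does it take to obtain that help?*

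We give matching upper and lower bounds.

- **Optimal Label Prediction.** Theorem 1 gives the order of the best excess risk of any learner. Labels alone achieve $1/N$. Unlabeled data lower this to $N^{-(d+1)/2}$ and no further.

- **Optimal Class Mean Estimation.** Theorem 2 gives the order of the best squared error. Here the number of classes enters the rate, through a factor $\log^{C-2}$ on the line and $\log^{\min(C-1,2)}$ in the plane.

- **Scaling with CoT Length.** Theorem 3 gives the risk of the iteration of Liu and Yang jointly in $N$, $M$ and the step sizes. It identifies the number of steps that is necessary and sufficient for optimality. A fixed $1/t$ schedule needs exponentially more.

The table summarizes the prediction results, with $\Lambda=\log(2+M/N)$. Its last column assumes $M\ge N$ and step sizes of constant order.

| $d$ | Optimal excess risk | $M$ needed to reach the floor | CoT steps needed |
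|---|---|---|---|
| $1$ | $N^{-1}$ | no gain in rate | none |
| $2$ | $N^{-3/2}+1/\sqrt{N(N+M)}$ | $N^2$ | $\min\{N,M/N\}$ |
| $3$ | $N^{-2}+\Lambda/(N+M)$ | $N^2\log N$ | $\min\{N,M/(N\Lambda)\}$ |
| $\ge4$ | $N^{-(d+1)/2}+1/(N+M)$ | $N^{(d+1)/2}$ | $\min\{N,(M/N)^{2/(d-1)}\}$ |

## 2 Related Works

**ICL with Unlabeled Data.** Besides Liu and Yang (2025), Li et al. (2025) analyze linear attention for two classes at a fixed distance, where the error floor is exponentially small in $N$. Lutz et al. (2026) study how transformers use unlabeled points. Kobialka et al. (2026) compare trained networks with the semi-supervised Bayes predictor. Takanami and Pehlevan (2026) describe regimes in which the information in the prompt limits the benefit of longer CoT.

**The Value of Unlabeled Data.** For a fixed identifiable mixture and unlimited unlabeled data, labels reduce the excess risk exponentially (Castelli and Cover, 1995). Our floor comes from the same ambiguity in naming the components, and it becomes polynomial because the task is random. O'Neill (1978) computed the efficiency of unlabeled data for two normal classes. Lelarge and Miolane (2019) found the two-class Bayes risk when dimension and sample size grow proportionally.

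The closest result is that of Țifrea et al. (2023). For two symmetric classes at a small distance $r$, under conditions on the sample sizes, they obtain the minimax excess risk $\min\{r,d/(Nr+Mr^3)\}$. The integral in Theorem 1 is essentially this rate averaged over $r$. We add the floor, prove that larger clusters of classes do not change the prediction rate, and show that they do change the estimation rate.

**Mixtures and EM without Separation.** Worst-case unsupervised rates deteriorate with the number of components (Heinrich and Kahn, 2018; Wu and Yang, 2020; Doss et al., 2023). We borrow moment comparison, Hermite expansions and one-dimensional projections from the last two works.

Standard local analyses of EM assume separation (Balakrishnan et al., 2017; Zhao et al., 2020). Dwivedi et al. (2020) and Wu and Zhou (2021) treat its slow convergence for symmetric two-component fits. Two ideas behind Theorem 3 are familiar for quadratic objectives. Early stopping acts as regularization (Ali et al., 2019), and the density of small eigenvalues controls average-case convergence (Pedregosa and Scieur, 2020). We carry them out for a nonconvex likelihood, uniformly over all configurations of $C$ means.

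## 3 Preliminaries

**Notations.** Fix $C\ge2$, $d\ge1$ and $\sigma>0$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on these three parameters. The same holds for the positive constants $K$ and $c$, which may change between lines. We write $|\cdot|$ for the Euclidean norm, $\phi$ for the standard normal density, and
$$a=N^{-1/2},\qquad \varepsilon=M^{-1/2},\qquad \bar S=\min\{N,M/N\}.$$
For $\mu=(\mu_1,\dots,\mu_C)\in\mathbb R^{Cd}$, put $\delta_{ij}=|\mu_i-\mu_j|$ and $\Pi_i=\prod_{j\ne i}\delta_{ij}$.

### 3.1 Augmented ICL on Random Tasks

A task $\mu$ has independent means $\mu_i\sim\mathcal N(0,I_d)$. Given $\mu$, examples are independent, with $y$ uniform on $[C]$ and $x\sim\mathcal N(\mu_y,\sigma^2I_d)$. The prompt contains $N\ge1$ labeled and $M\ge1$ unlabeled examples.

The learner must label the unlabeled examples. By symmetry it suffices to consider the last one, which we call the query $x$. The *excess risk* is the probability of mislabeling the query, minus that of the Bayes classifier that knows $\mu$. Both probabilities include the randomness of $\mu$.

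Let $\mathcal R_{\rm opt}$ be the infimum of the excess risk over all functions of the prompt. Let $\mathcal E_{\rm opt}=\inf\mathbb E|\hat\mu-\mu|^2$ over all estimators. These quantities bound the performance of every architecture and training method.

Dividing all data by $\sigma$, we assume from now on that the noise covariance is $I_d$ and the prior covariance is $\sigma^{-2}I_d$.

### 3.2 The CoT Iteration

Define
$$p_\theta(x)=\frac1C\sum_i\phi(x-\theta_i),\qquad \gamma_i(x;\theta)=\frac{\phi(x-\theta_i)}{Cp_\theta(x)},\qquad L(\theta)=\frac1M\sum_{j>N}\log p_\theta(x_j).$$
Liu and Yang analyze their transformer in the limit where it attends only to the latest CoT step. The resulting iteration is
$$\theta_i^0=\frac CN\sum_{j\le N}\mathbf 1\{y_j=i\}x_j,\qquad \theta_i^{t+1}=\theta_i^t+\frac{\eta_t}M\sum_{j>N}\gamma_i(x_j;\theta^t)(x_j-\theta_i^t).\tag{1}$$
Equivalently, $\theta^{t+1}=\theta^t+\eta_t\nabla L(\theta^t)$. We allow any deterministic step sizes $\eta_t\in(0,1]$ and write $S=\sum_{t<T}\eta_t$. After $T$ steps, the query receives the label of the nearest $\theta_i^T$. We denote the excess risk of this rule by $\mathcal R_{\rm CoT}$.

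## 4 Fundamental Limits of Augmented ICL

**Theorem 1 (Optimal Excess Risk).** *For $d=1$, $\mathcal R_{\rm opt}\asymp1/N$. For $d\ge2$,*
$$\mathcal R_{\rm opt}\asymp N^{-(d+1)/2}+\Psi(M),\qquad \Psi(M)=\int_0^1\frac{r^{d-2}}{N+Mr^2}\,dr .$$
*The integral has order $1/\sqrt{N(N+M)}$ for $d=2$, order $\Lambda/(N+M)$ for $d=3$, and order $1/(N+M)$ for $d\ge4$.*

*Proof sketch.* In **Step 1**, we exchange two means at distance at most of order $a$. The unlabeled distribution is unchanged, and the labels cannot reliably detect the exchange. Such tasks have probability of order $a^d$ and cost order $a$. In **Step 2**, we rotate a pair at distance of order $r$ about its midpoint. A displacement $(N+Mr^2)^{-1/2}$ cannot be reliably detected, which gives $\Psi$. In **Step 3**, we attain both terms with iteration (1). See Appendices A.1 and B.2. ∎

**Theorem 2 (Optimal Class Mean Estimation Error).**
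$$\mathcal E_{\rm opt}\asymp N^{-(d+2)/2}+\begin{cases}\Lambda^{C-2}/\sqrt{N(N+M)},&d=1,\\ \Lambda^{\min(C-1,2)}/(N+M),&d=2,\\ 1/(N+M),&d\ge3.\end{cases}$$

*Proof sketch.* In **Step 1**, we show that moments locate $\mu_i$ to within $\varepsilon/\Pi_i$ once the labels distinguish it from its neighbors. In **Step 2**, we improve this for four or more means in the plane, by projecting so that two means cancel. In **Step 3**, we obtain matching lower bounds from nested clusters. The logarithms count the possible scales of these clusters. See Appendices A.2 and A.3. ∎

**Remark 1.** No bound that tends to zero as $M\to\infty$ with $N$ fixed can hold on this task distribution. In particular, neither bound of Liu and Yang survives averaging over tasks. Their benchmark $N^{-1/2}$ for learning from labels alone is a worst-case rate (Li et al., 2017). The corresponding average-case benchmark is $1/N$.

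## 5 Scaling with CoT Length

**Theorem 3 (Excess Risk of the CoT Iteration).** *For all $N,M,T$ and all step sizes in $(0,1]$,*
$$\mathcal R_{\rm CoT}\gtrsim\mathcal R_{\rm opt}+\frac1{N(1+S)^{(d-1)/2}}.$$
*If $1\le S\le\bar S$, the two sides have the same order.*

*Proof sketch.* In **Step 1**, we expand the likelihood around $\mu$ with constants that require no separation. In **Step 2**, we show that the iterates stay within order $a$ of $\mu$ while $S\le\bar S$. They converge linearly on tasks whose smallest Fisher eigenvalue is well above $1/S$. Averaging over tasks gives the upper bound. In **Step 3**, we show that two means at distance $c/\sqrt S$ retain the error in their initial orientation. This gives the lower bound. See Appendix B. ∎

**Corollary 1 (Number of CoT Steps).** *Let $d\ge2$, $M\ge N$ and $S^\star=(N\mathcal R_{\rm opt})^{-2/(d-1)}$.*

1. *Reaching $O(\mathcal R_{\rm opt})$ requires $1+T\gtrsim S^\star$. With step sizes in $[1/2,1]$ and $\eta_0=1$, some $T\asymp S^\star$ suffices.*
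2. *Let $\eta_t=\alpha/(T'+t)$ with fixed $0<\alpha\le T'$. Then, for every $M$ and every $T\ge2$,*
$$\mathcal R_{\rm CoT}\ge\frac{c_{\alpha,T'}}{N(\log T)^{(d-1)/2}}.$$
*In particular, reaching the floor requires $T\ge\exp(\Omega(N))$.*

*Proof.* Theorem 1 and inequality (4) below give $1\lesssim S^\star\lesssim\bar S$. Apply Theorem 3. In part 1 we always have $S\le T$, and the stated step sizes give $S\ge\max\{1,T/2\}$. In part 2, $S=O(\log T)$. ∎

**Remark 2.** The choice $\alpha=T'=T=\lfloor\bar S\rfloor$ belongs to the family of schedules of Liu and Yang, and it gives $S\asymp\bar S$. Their iteration is therefore rate-optimal among all learners once these parameters grow with the prompt. No knowledge of the task is needed.

## 6 Conclusion

On Gaussian tasks, rare prompts with nearly coincident classes determine both the largest possible benefit of unlabeled data and the CoT length needed to obtain it. We have found both up to constants. We have not tracked how these constants depend on $C,d,\sigma$. For $S>\bar S$, Theorem 3 gives only a lower bound.

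# Supplementary Materials

Write $\phi_i(x)=\phi(x-\mu_i)$. On task $\mu$, a classifier $f$ has excess risk $C^{-1}\int(\max_i\phi_i(x)-\phi_{f(x)}(x))\,dx$. Three elementary tools are collected in Appendix C.

## A Proof of the Fundamental Limits

### A.1 Lower Bound in Theorem 1

Let $\mathcal T$ be the set of tasks with
$$\mu_1=b+u,\qquad \mu_2=b-u,\qquad |b|\le1,\quad |u|\le1,$$
and with all other means within distance $1$ of $(10,0,\dots,0)$. At $x=b+z$ with $|z|\le2$, the two nearest means are $\mu_1$ and $\mu_2$. Moreover, $\phi_1-\phi_2$ has the sign of $u\cdot z$, and
$$|\phi_1(x)-\phi_2(x)|\asymp|u\cdot z|.\tag{2}$$

Obtain $\nu$ from $\mu$ by replacing $u$ with a vector $u'$ of the same length $r$, at angle $\vartheta$ to $u$. On the wedge $\{|z|\le1:\ u\cdot z>0>u'\cdot z\}$, the two Bayes classifiers disagree. By (2), the excess risks of any classifier on $\mu$ and $\nu$ sum to at least
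$$c\int_{\rm wedge}\min\{u\cdot z,-u'\cdot z\}\,dz\ \gtrsim\ r(1-\cos(\vartheta/2))\ \gtrsim\ |u-u'|^2/r.$$
The squared errors of any estimate sum to at least $|u-u'|^2$.

**Step 1: Exchange the two means.** For $r\le a$, take $u'=-u$. Then $p_\mu=p_\nu$ and $|\mu-\nu|\lesssim a$. Lemma C.2 gives
$$\mathcal R_{\rm opt}\gtrsim a^{d+1},\qquad \mathcal E_{\rm opt}\gtrsim a^{d+2}.$$

**Step 2: Rotate the pair.** Let $d\ge2$. For $a\le r\le1$, rotate $u$ in the first coordinate plane through the angle $r^{-1}(N+Mr^2)^{-1/2}\le1$. This map preserves Lebesgue measure. We have $|u-u'|^2\le(N+Mr^2)^{-1}$, and the average of $|u-u'|^2$ over the sphere $|u|=r$ has this same order.

Lemma C.3 with $n=2$ gives ${\rm KL}(p_\mu\|p_\nu)\lesssim r^2|u-u'|^2\le\varepsilon^2$. By Lemma C.2,
$$\mathcal R_{\rm opt}\gtrsim\int_a^1\frac{r^{d-2}\,dr}{N+Mr^2},\qquad \mathcal E_{\rm opt}\gtrsim\int_a^1\frac{r^{d-1}\,dr}{N+Mr^2}.\tag{3}$$
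The integrals over $[0,a]$ are dominated by the bounds of Step 1, so we may extend both to $[0,1]$. This proves the lower bound. ∎

Restricting $\Psi$ to $r\le\min\{1,\sqrt{N/M}\}$ and using Step 1, we also obtain
$$\mathcal R_{\rm opt}\gtrsim N^{-(d+1)/2}+\Psi(M)\gtrsim N^{-1}(1+\bar S)^{-(d-1)/2}\qquad(d\ge2).\tag{4}$$

### A.2 Lower Bound in Theorem 2

Appendix A.1 gives the floor in every dimension. It also gives the second term when $d\ge3$, and when $d=C=2$. Since $\mathcal E_{\rm opt}$ is nonincreasing in $M$, we may assume $M\ge N$ in the remaining cases.

**Step 1: Triples in the plane.** Let $d=2$ and $C\ge3$. We may assume $M\le N^3$, since otherwise the floor dominates. Write
$$\mu_{1,2}=b\pm\frac u{\sqrt2}+\frac w{\sqrt6},\qquad \mu_3=b-\frac{2w}{\sqrt6},$$
and keep $b$ and all other means in the unit ball. For a unit vector $e$, put $U=e\cdot u$ and $W=e\cdot w$. The first three power sums of the numbers $e\cdot(\mu_i-b)$, $i\le3$, are
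$$0,\qquad U^2+W^2,\qquad (3U^2W-W^3)/\sqrt6 .$$

Take powers of $1/8$ with $\sqrt{\varepsilon/a}\le\rho\le\rho'\le1$. There are $\asymp\Lambda^2$ such pairs. On the cell $|u|\in[\rho,2\rho]$, $|w|\in[\rho',2\rho']$, define $\nu$ by the measure-preserving map
$$(u,w)\mapsto(u\cos\vartheta+w\sin\vartheta,\ -u\sin\vartheta+w\cos\vartheta),\qquad \vartheta=\frac{\varepsilon}{8\rho\rho'^2}.$$
We have $\vartheta\rho'\le a/8\le\rho/8$, where the second inequality uses $M\le N^3$. Throughout the rotation, therefore, $|u|\in[\rho/2,3\rho]$ and $|w|\in[\rho'/2,3\rho']$. In particular, different cells have disjoint images.

The first two power sums do not change. The derivative of the third with respect to the angle is $(9UW^2-3U^3)/\sqrt6=O(\rho\rho'^2)$, so it changes by $O(\varepsilon)$. Also $|\mu-\nu|\asymp\varepsilon/(\rho\rho')\le a$.

Lemmas C.3 and C.2 now apply. A cell has volume $\asymp(\rho\rho')^2$ and so contributes $\asymp\varepsilon^2$. Summing over cells gives $\mathcal E_{\rm opt}\gtrsim\varepsilon^2\Lambda^2$.

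**Step 2: Nested clusters on the line.** Let $d=1$. We may assume $M\le N^2$ if $C=2$, and $M\le N^{5/2}$ if $C\ge3$, since otherwise the floor dominates.

Let $k=\lceil\log_8(a/\varepsilon)\rceil+k_0$ for a large constant $k_0$. Choose integers $k_2>\dots>k_C\ge0$ with sum $k$. If $C\ge3$, require also $k_2\le2k/3$. There are $\asymp\Lambda^{C-2}$ choices. With $\rho_j=8^{-k_j}$, our restrictions give
$$\prod_{j\ge2}\rho_j\asymp\varepsilon/a,\qquad \rho_2\gtrsim a.$$
The associated cell is $\mu_1\in[0,1]$, $\mu_j-\mu_1\in[\rho_j,2\rho_j]$. It has volume $\asymp\varepsilon/a$. On it $\delta_{ij}\asymp\rho_{\max(i,j)}$, so $\Pi_1\asymp\varepsilon/a$ and $\Pi_i\gtrsim\varepsilon/a$ for all $i$.

Let $P(t)=\prod_j(t-\mu_j)$. For $|t-\mu_i|\le\rho_2/4$ we have $|P(t)|\asymp|t-\mu_i|\Pi_i$, and $P$ changes sign at $\mu_i$. Hence, for a small constant $c$, the polynomial $P-c\varepsilon$ has real roots $\nu_i$ satisfying
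$$|\nu_i-\mu_i|\le\min\{a,\rho_2/4\},\qquad |\nu_1-\mu_1|\gtrsim a.$$

The map $\mu\mapsto\nu$ is a translation in the space of polynomial coefficients, so it is injective. Its Jacobian is the ratio of the Vandermonde determinants of $\mu$ and $\nu$, which is $\asymp1$. The first $C-1$ power sums are unchanged, and the $C$-th changes by $Cc\varepsilon$.

By Lemmas C.3 and C.2, each cell contributes $\gtrsim a^2\cdot\varepsilon/a$. Thus $\mathcal E_{\rm opt}\gtrsim a\varepsilon\Lambda^{C-2}$. ∎

### A.3 Upper Bound in Theorem 2

If $M\le N$, the estimator $\theta^0$ has error $O(1/N)$, which suffices. Let $M>N$.

**Step 1: Fit the labels and the moments together.** Let $m(\theta)=(\sum_i\theta_i^{\beta})_{|\beta|\le C}$, indexed by multi-indices $\beta$. Hermite polynomials give the unbiased estimates $\hat m_\beta=\frac CM\sum_{j>N}{\rm He}_\beta(x_j)$. Our estimator $\nu$ is a minimizer of
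$$H(\theta)=|\theta-\theta^0|/a+|m(\theta)-\hat m|/\varepsilon .$$
Put $Y=1+|\mu|+H(\mu)$. By Rosenthal's inequality, every moment of $Y$ given $\mu$ is bounded by a polynomial in $|\mu|$. Since $H(\nu)\le H(\mu)$,
$$|\nu-\mu|\le2aY,\qquad |m(\nu)-m(\mu)|\le2\varepsilon Y.$$

By symmetry it suffices to treat class 1. Write $\delta_j=\delta_{1j}$. For a unit vector $e$, Newton's identities show that the coefficients of $\prod_j(t-e\cdot\nu_j)$ and $\prod_j(t-e\cdot\mu_j)$ differ by at most $KY^K\varepsilon$. Evaluating at $t=e\cdot\mu_1$ gives
$$\prod_{j=1}^C|e\cdot(\mu_1-\nu_j)|\le KY^K\varepsilon.\tag{5}$$
For any $C$ vectors $w$, some unit $e$ satisfies $|e\cdot w|\ge c|w|$ for all of them, because a random $e$ does so with positive probability. Therefore
$$|\nu_1-\mu_1|\le KY^K\min\{a,\varepsilon/\Pi_1\}\qquad\text{if }\min_{j\ge2}\delta_j\ge4aY.\tag{6}$$

For the complementary event, use $\mathbf 1\{\delta_j<4aY\}\le\min\{1,(4aY/\delta_j)^{d+1}\}$. By Lemma C.1, it contributes $O(a^{d+2})$ to the squared error.

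The same lemma absorbs the powers of $Y$ in (6) and gives
$$\mathbb E_{Q_1}\min\{a^2,\varepsilon^2/\Pi_1^2\}\lesssim\varepsilon^2+\varepsilon^2\int_{\varepsilon/a}^1t^{d-3}\log^{C-2}(2/t)\,dt.\tag{7}$$
This is $O(a\varepsilon\Lambda^{C-2})$ for $d=1$, $O(\varepsilon^2\Lambda^{C-1})$ for $d=2$, and $O(\varepsilon^2)$ for $d\ge3$. Only the case $d=2$, $C\ge4$ remains.

**Step 2: Remove the extra logarithms in the plane.** By symmetry assume $\delta_2\le\dots\le\delta_C$. Set $\zeta=\min\{1,\delta_4\}^{1/(2C)}$. Call $\mu$ *generic* if $\delta_4\le1$ and each of the following pairs makes an angle whose sine is at least $\zeta$ in absolute value:

- $\mu_l-\mu_1$ and $\mu_2-\mu_1$, for $l\in\{3,4\}$;
- $\mu_l-\mu_2$ and $\mu_j-\mu_1$, for $l\in\{3,4\}$ and $j\notin\{1,2,l\}$;
- $\mu_3-\mu_2$ and $\mu_4-\mu_2$.

Under $Q_1$, given the $\delta_j$, the directions of the vectors $\mu_j-\mu_1$ are independent and uniform. Conditions of the first two kinds fail with probability $O(\zeta)$. Given $\mu_1,\mu_2,\mu_3$, failure of the third confines one coordinate of the unit vector $(\mu_4-\mu_1)/\delta_4$ to an interval of length $4\zeta$. This has probability $O(\sqrt\zeta)$. Thus $\mu$ is nongeneric with conditional probability $O(\sqrt\zeta)$. The bound is trivial when $\delta_4>1$.

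Suppose that $\mu$ is generic and that $\delta_2\ge K'aY/\zeta^2$ for a large constant $K'$. The first condition implies $|\mu_l-\mu_2|\ge\zeta\delta_l$. Since $|\mu_l-\mu_2|\le2\delta_l$, it also implies that the sine between $\mu_l-\mu_2$ and $\mu_2-\mu_1$ is at least $\zeta/2$.

Let $e_l$ be a unit vector orthogonal to $\nu_l-\mu_2$. The direction of $\nu_l-\mu_2$ is within $O(\zeta/K')$ of that of $\mu_l-\mu_2$. Hence
$$|\det(e_3,e_4)|\ge\zeta/2,\qquad |e_l\cdot(\mu_1-\nu_j)|\ge\zeta\delta_j/4\quad(j\ne1,l).$$

Now $e_l\cdot\nu_l=e_l\cdot\mu_2$. Deleting this number from both projected lists leaves all differences of power sums unchanged. So (5) holds for $e=e_l$ with the factor $j=l$ omitted. Using both $l=3$ and $l=4$,
$$|\nu_1-\mu_1|^2\le KY^K\frac{\varepsilon^2\delta_4^2}{\zeta^{2(C-1)}\Pi_1^2}\le KY^K\frac{\varepsilon^2\sqrt\zeta}{\Pi_1^2}.$$

For nongeneric $\mu$ use (6), and then average over directions. The two cases together contribute at most $K\,\mathbb E_{Q_1}\min\{a^2,\varepsilon^2\sqrt\zeta/\Pi_1^2\}$, with the expectation restricted to ordered distances.

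Put $G=\prod_{j\ge4}\delta_j^{1-\chi}$ with $\chi=1/(8C(C-3))$. The ordering gives $\sqrt\zeta/\Pi_1^2\le(G\delta_2\delta_3)^{-2}$. Now drop the ordering and integrate over $\delta_2,\delta_3$ as in (7). The contribution is at most
$$K\varepsilon^2\,\mathbb E_{Q_1}\big[G^{-2}\log^2(2+aG/\varepsilon)\big]\lesssim\varepsilon^2\Lambda^2,$$
because $2(1-\chi)<2$.

Finally, as in Step 1, the event $\delta_2<K'aY/\zeta^2$ contributes $O(a^4\,\mathbb E_{Q_1}\zeta^{-4})=O(a^4)$. ∎

## B Proof of the CoT Scaling Law

Let $s_\theta=\nabla_\theta\log p_\theta$. Its $i$-th block is $\gamma_i(x;\theta)(x-\theta_i)$. Let $J=\mathbb E_\mu s_\mu s_\mu^\top$ be the Fisher information of one unlabeled example. Jensen's inequality gives $J\preceq I$. Write $\|v\|_J^2=v^\top Jv$, let $\lambda$ be the smallest eigenvalue of $J$, and set $F(\theta)=L(\mu)-L(\theta)$.

The Hessian of $\log p_\theta$ is a covariance matrix minus ${\rm diag}(\gamma_iI_d)$. Hence $\nabla^2L\succeq-I$ everywhere. With $g_t=\nabla L(\theta^t)$ and $F_t=F(\theta^t)$, it follows that
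$$F_t-F_{t+1}\ge\tfrac12\eta_t|g_t|^2.\tag{8}$$

### B.1 The Likelihood without Separation

**Lemma B.1 (Local Expansion).** *There is a random variable $Z\ge1$, each of whose moments given $(\mu,x)$ is bounded by a polynomial in $|\mu|+|x|$, such that $|\theta^0-\mu|\le aZ$ and the following hold. For all $|\Delta|\le1$ and all $v$,*
$$\begin{aligned}|v\cdot\nabla L(\mu+\Delta)+v^\top J\Delta|\le{}&K\big(|\Delta|^2\|v\|_J+|v||\Delta|\|\Delta\|_J+|v||\Delta|^3\big)\\&+\varepsilon Z\big(\|v\|_J+\sqrt\varepsilon|v|+|v||\Delta|\big),\end{aligned}\tag{9}$$
$$F(\mu+\Delta)\ge-K\big(\varepsilon^2Z^2+\varepsilon^{3/2}Z|\Delta|+\varepsilon Z|\Delta|^3\big).\tag{10}$$

*Proof.* **Step 1: Uniform moment bounds.** Let $\theta=\mu+\Delta$. A derivative of $p_\theta$ of positive order, divided by $p_\theta$, is either zero or $\gamma_i(x;\theta)$ times a Hermite polynomial in $x-\theta_i$. Its moments under $p_\theta$ are bounded, because $\gamma_i^qp_\theta\le\phi(x-\theta_i)$ for $q\ge1$.

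Next, $p_\mu/p_\theta=\sum_i\gamma_i(x;\theta)\phi(x-\mu_i)/\phi(x-\theta_i)$. By Jensen's inequality this ratio has bounded moments under $p_\theta$. The same holds with $\mu$ and $\theta$ exchanged.

By Cauchy–Schwarz, each derivative of positive order of $\log p_\theta$ or of $p_\theta/p_\mu$ is therefore bounded in each $L^q(p_\mu)$. These bounds are uniform over $\mu$ and $|\Delta|\le1$.

**Step 2: The population gradient.** Let $\bar L(\theta)=\mathbb E_\mu\log p_\theta$. Then $\nabla\bar L(\theta)=\mathbb E_\mu[(1-p_\theta/p_\mu)s_\theta]$. Taylor expansion in $L^2(p_\mu)$ gives
$$p_\theta/p_\mu-1=\Delta\cdot s_\mu+O(|\Delta|^2),\qquad v\cdot s_\theta=v\cdot s_\mu+O(|v||\Delta|).$$
Multiplying these proves (9) for $\bar L$, without its second line.

**Step 3: Fluctuations.** Let $\tilde L=L-\bar L$, and let $\tilde{\mathbb E}$ denote the unlabeled sample mean minus the population mean. Let $\Phi$ list the first and second derivatives of $\log p_\theta$ at $\mu$, and put $\Gamma=\mathbb E_\mu\Phi\Phi^\top$. Define
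$$Z_1=\varepsilon^{-1}\sup_{|\Delta|\le1}\big(\|\nabla^2\tilde L\|+\|\nabla^3\tilde L\|\big),\qquad Z_2=\varepsilon^{-1}\big|(\Gamma+\varepsilon I)^{-1/2}\tilde{\mathbb E}\Phi\big|,$$
and $Z=1+Z_1+Z_2+|\theta^0-\mu|/a$.

For $q>Cd$, Sobolev's inequality bounds the supremum by $L^q$ norms, over the unit ball, of derivatives of orders two to four. By Step 1 and Rosenthal's inequality, $Z_1$ has bounded moments.

The vector $(\Gamma+\varepsilon I)^{-1/2}\Phi$ has bounded second moment and $q$-th moment $O(M^{q/4})$. Rosenthal's inequality gives $\mathbb E_\mu Z_2^q=O(1+M^{1-q/4})$, which is bounded for $q\ge4$.

The vector $\theta^0-\mu$ is an average of $N$ independent centered vectors with $L^q$ norm $O(1+|\mu|)$. Finally, conditioning on the query fixes one summand in $Z_1$ and $Z_2$. Its contribution is at most a polynomial in $|\mu|+|x|$. This proves the moment claim.

For every coefficient vector $w$,
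$$|\tilde{\mathbb E}(w\cdot\Phi)|\le\varepsilon Z\big(\|w\cdot\Phi\|_{L^2(p_\mu)}+\sqrt\varepsilon|w|\big).\tag{11}$$
Apply this to $v\cdot s_\mu$ and use $\|\nabla^2\tilde L\|\le\varepsilon Z$. This completes (9).

**Step 4: The bound on $F$.** Let $\ell=\log(p_\theta/p_\mu)$ and $\kappa={\rm KL}(p_\mu\|p_\theta)=\mathbb E_\mu[\exp(\ell)-1-\ell]$. Pointwise, $\ell^2\le K(\exp(\ell)-1-\ell)+\ell^6$. Thus $\|\ell\|_{L^2}\le K(\sqrt\kappa+|\Delta|^3)$.

The second-order Taylor polynomial of $\ell$ obeys the same bound. It has the form $w\cdot\Phi$ with $|w|\le K|\Delta|$. By (11) and $\|\nabla^3\tilde L\|\le\varepsilon Z$,
$$F(\theta)\ge\kappa-K\varepsilon Z\big(\sqrt\kappa+\sqrt\varepsilon|\Delta|+|\Delta|^3\big).$$
Minimizing over $\kappa\ge0$ gives (10). ∎

We record three consequences. Put $h=\|\Delta\|_J$ and $\omega=K_0(|\Delta|^4+\varepsilon^2Z^2)$, where $K_0$ is a large constant. For $\tau\in[0,1]$, inequality (9) and Young's inequality give $|\Delta\cdot\nabla L(\mu+\tau\Delta)+\tau h^2|\le h^2/4+\omega$. Setting $\tau=1$, integrating over $\tau$, and using (9) once more, we obtain at $\mu+\Delta$
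$$\Delta\cdot\nabla L\le-\tfrac34h^2+\omega,\qquad \tfrac14h^2-\omega\le F\le\tfrac34h^2+\omega,\qquad |\nabla L|\le K(|\Delta|+\varepsilon Z).\tag{12}$$

**Lemma B.2 (Fisher Information).** *For all $\mu,\Delta$ and $i$, we have $|\Delta_i|\,\Pi_i\le K(1+|\mu|)^C\|\Delta\|_J$. Consequently $\lambda\ge c(1+|\mu|)^{-2C}\min_k\Pi_k^2$.*

*Proof.* Choose a unit vector $e$ with $|e\cdot w|\ge c|w|$ for $w=\Delta_i$ and for each $w=\mu_i-\mu_j$. Write $P(t)=\prod_{j\ne i}(t-e\cdot\mu_j)=\sum_kb_kt^k$, and put $f=\sum_kb_k{\rm He}_{k+1}/(k+1)$. Gaussian integration by parts gives
$$\mathbb E_\mu[f(e\cdot x)\,\Delta\cdot s_\mu]=\frac1C\sum_j(e\cdot\Delta_j)P(e\cdot\mu_j)=\frac1C(e\cdot\Delta_i)\prod_{j\ne i}e\cdot(\mu_i-\mu_j).$$
Apply Cauchy–Schwarz, using $\|f(e\cdot x)\|_{L^2(p_\mu)}\le K(1+|\mu|)^C$. ∎

### B.2 Upper Bounds in Theorems 3 and 1

We may assume that $N$ exceeds a large constant, since otherwise the floor is itself of constant order. Assume $M\ge N$, so that $\varepsilon\le a$. The definition of $\bar S$ gives
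$$\bar Sa^2\le1,\qquad \bar S\varepsilon^2\le a^2,\qquad \bar S\varepsilon^{3/2}\le a,\qquad \bar S\varepsilon\le1.\tag{13}$$
We work on the event $\Omega=\{Z\le N^{1/8}\}$. Its complement has probability $O(N^{-d-1})$. Write $\Delta^t=\theta^t-\mu$, and let $h_t,\omega_t$ be the corresponding values of $h,\omega$.

**Step 1: The initial phase.** We claim that there is a constant $c_*\le1/2$ such that $\sum_{t<\tau}\eta_t\le c_*\bar S/Z^2$ implies
$$\max_{t\le\tau}|\Delta^t|\le KaZ,\qquad \sum_{t<\tau}\eta_t(h_t^2+\omega_t)\le Ka^2Z^2.\tag{14}$$

Let $V_t=|\Delta^t|^2+2F_t$. As long as $|\Delta^t|^2\le1/(4K_0)$, inequalities (8) and (12) give
$$V_{t+1}\le V_t-\tfrac32\eta_th_t^2+2\eta_t\omega_t,\qquad V_t\ge\tfrac12|\Delta^t|^2-Ka^2Z^2.\tag{15}$$
Also $F_0\le Ka^2Z^2$ and $V_0\le Ka^2Z^2$.

Suppose that $|\Delta^k|^2\le K_1a^2Z^2$ for all $k\le t$, where $t<\tau$. The gradient bound in (12) shows that $|\Delta^{t+1}|=O(N^{-3/8})$, so (15) also applies at $t+1$. By (13),
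$$\sum_{k\le t}\eta_k\omega_k\le c_*K_0(K_1^2+1)a^2Z^2.$$
Summing (15) gives $|\Delta^{t+1}|^2\le K'(1+c_*K_1^2)a^2Z^2$, where $K'\ge1$ does not depend on $K_1$ or $c_*$. Taking $K_1=2K'$ and $c_*=K_1^{-2}$ closes the induction. Summing (15) once more bounds $\sum\eta_th_t^2$, which proves (14).

**Step 2: The iterates stay close until time $T$.** Now assume $1\le S\le\bar S$. Set $S_0=c_*S/Z^2$, and let $\tau$ be the largest index with $\sum_{t<\tau}\eta_t\le S_0$.

If $S_0\ge2$, this sum is at least $S_0/2$. Since $F_t$ is nonincreasing, (12) and (14) then give $F_\tau\le Ka^2Z^2/S_0$. If $S_0<2$, the same bound follows from $F_\tau\le F_0$. In both cases
$$SF_\tau\le Ka^2Z^4.\tag{16}$$

For $\tau\le t\le T$, Cauchy–Schwarz and (8) give $|\theta^t-\theta^\tau|^2\le2S(F_\tau-F_t)$. If $|\Delta^t|\le1$, then (10), (13), (14) and (16) yield
$$|\Delta^t|^2\le K\big(a^2Z^4+aZ|\Delta^t|+Z|\Delta^t|^3\big).$$
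When $Z|\Delta^t|$ is below a small constant, this implies
$$|\Delta^t|\le K_2aZ^2.\tag{17}$$
If (17) holds at $t-1$, the gradient bound gives $Z|\Delta^t|=O(aZ^3)=O(N^{-1/8})$. By induction, (17) holds for all $t\le T$.

**Step 3: Linear convergence on well-conditioned tasks.** Suppose that $\lambda\ge8K_0K_2^2a^2Z^4$, and put $\omega_*=K_0\varepsilon^2Z^2$. By (17), $\omega_t\le h_t^2/8+\omega_*$.

If $F_t>8\omega_*$, then (12) gives successively $h_t^2>8\omega_*$, $F_t\le h_t^2$ and $|\Delta^t||g_t|\ge h_t^2/2$. Hence $|g_t|^2\ge\lambda F_t/4$. By (8), $F_{t+1}\le(1-\eta_t\lambda/8)F_t$.

The step sizes from time $\tau$ onward sum to at least $S/2$. Monotonicity of $F_t$ and (16) therefore give
$$h_T^2\le8(F_T+\omega_*)\le K\varepsilon^2Z^2+Ka^2Z^4S^{-1}\exp(-\lambda S/16).$$
By Lemma B.2, $|\Delta_i^T|^2\le h_T^2\min\{K(1+|\mu|)^{2C}\Pi_i^{-2},\lambda^{-1}\}$. Thus
$$|\Delta_i^T|^2\le K(Z+|\mu|)^K\big(\varepsilon^2\Pi_i^{-2}+a^2(\lambda S)^{-d}\big).$$

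If the assumption on $\lambda$ fails, then $\lambda S\le KZ^4$, and the last display follows directly from (17). Combining it with (17) and Lemma B.2, we have on $\Omega$, for every task,
$$|\Delta_i^T|\le K(Z+|\mu|)^K\xi_i,\qquad \xi_i^2=\frac1{N+M\Pi_i^2}+\frac1N\sum_k\min\{1,(S\Pi_k^2)^{-d}\}.\tag{18}$$

**Step 4: From means to labels.** Let $\ell_{ij}=\log(\phi_i/\phi_j)$. It is affine in $x$, with gradient of length $\delta_{ij}$. Since $\phi_i-\phi_j\le\phi_i\ell_{ij}$,
$$\mathcal R_{\rm CoT}\le\mathbb P(\Omega^c)+\sum_{i\ne j}\mathbb E\int_{\ell_{ij}>0}\phi_i\,\ell_{ij}\ \mathbb P\big(\Omega,\ |x-\theta_j^T|\le|x-\theta_i^T|\ \big|\ \mu,x\big)\,dx.\tag{19}$$
The event inside the integral forces $\ell_{ij}\le(|\Delta_i^T|+|\Delta_j^T|)(1+|x|+|\mu|)$. By (18) and Markov's inequality, its conditional probability is at most
$$K(1+|x|+|\mu|)^K\min\{1,(\xi_i+\xi_j)^3/\ell_{ij}^3\}.$$
Under the measure $(1+|x|+|\mu|)^K\phi_i\,dx$, the variable $\ell_{ij}$ has density at most $K(1+|\mu|)^K/\delta_{ij}$. The integral in (19) is therefore at most
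$$K(1+|\mu|)^K(\xi_i^2+\xi_j^2)/\delta_{ij}.\tag{20}$$

**Step 5: Average over tasks.** First let $d\ge2$. We use Lemma C.1 and write $\Pi_i=\delta_{ij}\Pi'$. Integration over $\delta_{ij}$ gives
$$\mathbb E_{Q_i}\frac1{\delta_{ij}(N+M\Pi_i^2)}\lesssim\mathbb E_{Q_i}\Psi(M\Pi'^2)\le\Psi(M)\,\mathbb E_{Q_i}\max\{1,\Pi'^{\,1-d}\}\lesssim\Psi(M).$$
The middle inequality follows by substitution in the integral defining $\Psi$.

For the term $k=i$ in (18), integration over $\delta_{ij}$ gives
$$\mathbb E_{Q_i}\big[\delta_{ij}^{-1}\min\{1,(S\Pi_i^2)^{-d}\}\big]\lesssim S^{-(d-1)/2}\,\mathbb E_{Q_i}\Pi'^{\,1-d}\lesssim S^{-(d-1)/2}.$$
The term $k=j$ is symmetric.

For $k\notin\{i,j\}$, bound the minimum by $(S\Pi_k^2)^{-(d-1)/2}$ and use $Q_k$. It remains to check that $|u-w|^{-1}|u|^{1-d}|w|^{1-d}$ has finite Gaussian expectation on $\mathbb R^{2d}$. This function is homogeneous of degree $1-2d>-2d$. On the unit sphere its three singular sets are disjoint, and each has codimension $d$ and a singularity of order less than $d$. So the expectation is finite.

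We have shown that
$$\mathcal R_{\rm CoT}\lesssim N^{-d-1}+\Psi(M)+N^{-1}S^{-(d-1)/2}\qquad(d\ge2).$$

Now let $d=1$. The event in (19) requires that the two estimates fail to preserve the order of the means, or that their midpoint cross $x$. By (17), it forces $\min\{\delta_{ij},\ell_{ij}/\delta_{ij}\}\le KaZ^2$. The argument of Step 4 then bounds the integral by
$$K(1+|\mu|)^K\big(a^2\delta_{ij}+\delta_{ij}\min\{1,(a/\delta_{ij})^3\}\big),$$
whose average is $O(a^2)$. Together with Appendix A.1, these bounds prove the upper bound in Theorem 3.

For Theorem 1 with $M\ge N$, take $\eta_t=1$ and $T=\lfloor\bar S\rfloor$. When $d\ge2$, the second inequality in (4) absorbs the term involving $S$. For $M<N$, take $T=0$. Then $|\Delta^0|\le aZ$, and Steps 4 and 5 with $\xi_i=a$ give risk $O(1/N)$, as required. ∎

### B.3 Lower Bound in Theorem 3

Clearly $\mathcal R_{\rm CoT}\ge\mathcal R_{\rm opt}$, which settles $d=1$. Let $d\ge2$. By (4), we may assume $1+S\le c_1\bar S$ for a small constant $c_1$. In particular, $N$ is large and $M\ge N$.

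Set $\rho=c_0/\sqrt{1+S}$. We choose $c_0$ small first, and then $c_1$ small in terms of $c_0$. Note that $a/\rho\le\sqrt{c_1}/c_0$. Consider the tasks in $\mathcal T$ with $\rho\le|u|\le2\rho$. They have prior probability $\asymp\rho^d$. Put $u_t=(\theta_1^t-\theta_2^t)/2$ and $b_t=(\theta_1^t+\theta_2^t)/2$.

**Step 1: The initial orientation is wrong with constant probability.** Fix such a task and a unit vector $e\perp u$. With probability tending to one as $N\to\infty$, at least $N/C$ labeled examples belong to class 1 or 2. Given such labels, $e\cdot u_0$ is Gaussian with variance at least $a^2/2$. After replacing $e$ by $-e$ if necessary, we therefore have $\mathbb P(e\cdot u_0\ge a\mid\mu)\ge1/20$.

By Lemma B.1, there is a constant $Z_0$ with the following property. For every query with $|x-b|\le2$, the event
$$E=\{e\cdot u_0\ge a,\ Z\le Z_0\}$$
has probability at least $1/40$ given $(\mu,x)$.

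**Step 2: The iteration does not correct it.** On $E$, inequality (14) applies with $\tau=T$ if $c_1$ is small. Thus
$$|\Delta^t|\le Ka\le\rho,\qquad \sum_t\eta_th_t\le\Big(S\sum_t\eta_th_t^2\Big)^{1/2}\le Ka\sqrt S,$$
where $K$ does not depend on $c_0$ or $c_1$.

For a unit vector $w$, let $v=(w,-w,0,\dots,0)/2$. At any point $x'$, the responsibilities at $\mu$ satisfy $\gamma_1-\gamma_2=(\gamma_1+\gamma_2)\tanh(u\cdot(x'-b))$. Consequently
$$|v\cdot s_\mu(x')|=\tfrac12\big|w\cdot\big((\gamma_1-\gamma_2)(x'-b)-(\gamma_1+\gamma_2)u\big)\big|\le|u|\,(1+|x'-b|^2).$$
Hence $\|v\|_J\le K\rho$, and (9) gives
$$|v\cdot g_t|\le K\rho(h_t+a^2+\varepsilon)+K\varepsilon^{3/2}.$$
We have $w\cdot(u_{t+1}-u_t)=\eta_t\,v\cdot g_t$. Summing over $t$ and using (13),
$$|u_T-u_0|\le K\rho a\sqrt S+Kc_1a\le K(c_0+c_1)a\le a/2.$$
Therefore $e\cdot(u_T-u)\ge a/2$.

**Step 3: The remaining error causes mistakes.** Consider queries $x=b+z$ with
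$$|z+e|\le c_0,\qquad a/8\le u\cdot z\le a/4.$$
For small $c_1$ we have $a/\rho\le c_0$, so this set has volume $\asymp a/\rho$. The Bayes label on it is 1. On $E$, however,
$$u_T\cdot(x-b_T)=u\cdot z+(u_T-u)\cdot z-u_T\cdot(b_T-b)\le\frac a4-\frac a2+Kc_0a+K\rho a<0.$$
So the predicted label is not 1.

By (2), each of these tasks has excess risk $\gtrsim a\cdot a/\rho$. Multiplying by their prior probability gives
$$\mathcal R_{\rm CoT}\gtrsim a^2\rho^{d-1}\asymp N^{-1}(1+S)^{-(d-1)/2}.\qquad∎$$

## C Auxiliary Lemmas

**Lemma C.1 (Averaging over Tasks).** *Fix $i$ and an exponent $k$. There is a law $Q_i$, under which $\mu_i$ and the differences $\mu_j-\mu_i$ are independent centered isotropic Gaussians, such that*
$$\mathbb E[(1+|\mu|)^kf(\mu)]\le K_k\,\mathbb E_{Q_i}f(\mu)\qquad\text{for all }f\ge0.$$
*Under $Q_i$, each $\delta_{ij}$ has density at most $Kr^{d-1}\exp(-r^2/K)$, and hence finite negative moments of every order below $d$. For $t\le1$, a product of $n$ of these distances is at most $t$ with probability $O(t^d\log^{n-1}(2/t))$.*

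*Proof.* The change of variables is linear and invertible. A Gaussian density times a polynomial is dominated by a multiple of a sufficiently wide isotropic Gaussian density. For the last claim, $\min\{1,\delta_{ij}\}^d$ stochastically dominates a constant multiple of a uniform variable. A product of $n$ independent uniform variables is at most $t$ with probability $t\sum_{j<n}\log^j(1/t)/j!$. ∎

**Lemma C.2 (Averaged Two-Point Bound).** *Let $\mu\mapsto\nu$ be an injective map on a set $A$ of tasks. Suppose that $A$ and its image lie in a fixed bounded set, and that the map shrinks Lebesgue measure by at most a constant factor. Suppose also that $|\mu-\nu|\lesssim a$ and ${\rm KL}(p_\mu\|p_\nu)\lesssim\varepsilon^2$. If the losses of every classifier, or of every estimate, on $\mu$ and $\nu$ sum to at least $D(\mu)$, then the corresponding optimal risk is $\gtrsim\int_AD(\mu)\,d\mu$.*

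*Proof.* For prediction, regard the learner as producing a classifier from the prompt with the query removed. For either loss, the two laws of its input have divergence at most
$$N|\mu-\nu|^2/(2C)+M\,{\rm KL}(p_\mu\|p_\nu)=O(1).$$
The Bretagnolle–Huber inequality states that $\int\min\{dP,dP'\}\ge\frac12\exp(-{\rm KL}(P\|P'))$. So the two risks sum to $\gtrsim D(\mu)$. Integrate over $A$, using that the prior density is bounded below on bounded sets. ∎

The last lemma is a version of the moment comparison of Wu and Yang (2020) and Doss et al. (2023).

**Lemma C.3 (Moment Comparison).** *Let $\mu,\nu$ lie in a fixed bounded set and differ only in their first $n$ means, which have a common centroid $b$. Suppose that, for all unit vectors $e$ and all $k\le n$,*
$$\Big|\sum_{i\le n}(e\cdot(\mu_i-b))^k-\sum_{i\le n}(e\cdot(\nu_i-b))^k\Big|\le\kappa.$$
*Then ${\rm KL}(p_\mu\|p_\nu)\lesssim\kappa^2$.*

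*Proof.* Translate so that $b=0$. By Newton's identities, the elementary symmetric polynomials of the two projected lists differ by $O(\kappa)$. The linear recurrence for power sums then bounds the difference of the $k$-th power sums by $K^k\kappa$, for every $k$. By polarization, the tensor $A_k=\sum_{i\le n}(\mu_i^{\otimes k}-\nu_i^{\otimes k})$ satisfies $\|A_k\|_F\le K^k\kappa$, with a larger $K$.

Since $\sum_{i\le n}\nu_i=0$, Jensen's inequality gives $p_\nu\ge c\phi$. Using $\int\phi(x-v)\phi(x-w)/\phi(x)\,dx=\exp(v\cdot w)$, we conclude that
$${\rm KL}(p_\mu\|p_\nu)\le\int\frac{(p_\mu-p_\nu)^2}{p_\nu}\lesssim\sum_k\frac{\|A_k\|_F^2}{k!}\lesssim\kappa^2.\qquad∎$$
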